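\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\def\tp{\mathrm{T}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\cD{\mathcal{D}}
\def\cR{\mathcal{R}}
\def\cA{\mathcal{A}}
\def\Hold{\mathrm{Hold}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Directional System Equivalence Transformation:\\ An Exact Condition for Exponential Iterative Learning with Bounded Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In iterative learning control (ILC) of nonsquare systems, the conditions for a convergent error and for a bounded input appear to contradict each other. A system equivalence transformation (SET) removes the contradiction when one fixed gain suits every admissible plant. This paper determines when any deterministic learning law can remove it. We consider linear plants whose nominal input-output coupling matrices range over known compact sets, and whose other data are bounded, with no bound known. We ask for bounded signals together with a contraction estimate: the error and the input update are bounded linearly, with exponential forgetting, by the variations between iterations. This is possible if and only if the sets admit a directional SET, a rank condition that treats one null direction at a time. Under this condition, we construct a law that also makes the input converge whenever the uncertainties converge, and that tolerates sufficiently small nonrepetitive perturbations of the coupling matrices. Without it, for every law with the contraction estimate, an arbitrarily small vanishing disturbance makes the input of some admissible plant unbounded. Two convex examples place the condition strictly between full-row rank and the existence of one SET for all plants.
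\end{abstract}

\section{Introduction}\label{sec1}

Iterative learning control (ILC) improves the tracking of a task repeated over a finite time interval by reusing the data of earlier trials \cite{bta}. Its convergence can be analyzed through the tracking error or through the input. For a system with $m$ inputs, $p$ outputs, coupling matrix $D$ and learning gain $\Xi$, the first analysis needs $I-D\Xi$ to be stable, and the second needs $I-\Xi D$ to be stable. These conditions cannot both hold when $m\neq p$. Yet both dynamics matter under nonrepetitive uncertainties, since the variation of the plant enters the error multiplied by the input \cite{mm}. Is this condition contradiction only a defect of the analysis, or are there uncertain systems for which no learning law can escape it? How many input channels must then be updated?

Meng and Zhang \cite{mz} answered such questions for a fixed gain. Their system equivalence transformation (SET) shows that only $p$ input channels are updated, so one contraction condition on the output side also bounds the input. Later work relates perfect tracking to the trackability of the reference \cite{mw,mz2}. Confining the input to a fixed subspace is also the remedy used in \cite{lk} against the accumulation of errors in the null space. These results need enough model knowledge to choose the gain or the subspace in advance.

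For large uncertainty sets, such a choice may not exist. Even a compact convex set of full-row rank matrices need not have a $p$-dimensional subspace on which all its members are invertible \cite{bf}. The error alone can still be controlled: Blanchini {\it et al.} \cite{bfgp} tune any static plant whose Jacobian lies in a known polytope of full-rank matrices. But an update that is not confined to $p$ channels leaves the input room to drift, as the parameters of adaptive filters do \cite{sljb}. To our knowledge, it has not been determined when this drift can be prevented.

This paper gives an exact answer over all deterministic learning laws, which may be nonlinear, iteration-varying and of unlimited memory. The nominal coupling matrices range over known compact sets, and no bound on the other data is known. The law must deliver a contraction estimate of the kind that a fixed gain delivers. Our results are as follows.
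\begin{enumerate}
\item The estimate is compatible with bounded signals if and only if the sets admit a {\it directional SET} (Theorem \ref{thm3}). In that case the input also converges whenever the uncertainties do. The nonrepetitive part of the coupling matrices must be sufficiently small, while all other uncertainties need only be bounded.
\item Otherwise the contradiction is a property of the plants. For every law with the estimate, an arbitrarily small vanishing disturbance makes the input of some admissible plant unbounded (Theorem \ref{thm1}). This occurs for a convex family of $2\times4$ matrices whose singular values are all at least $1/\sqrt2$.
\item Suppose the update is a fixed function of finitely many past errors that vanishes and is continuous at zero. Then mere boundedness and convergence force one SET common to all plants (Theorem \ref{thm5}), which is a converse to \cite{mz}. We exhibit a polytope with no common SET on which our law succeeds, and on which two outputs require four updated channels.
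\end{enumerate}
The design borrows three classical ideas: finite differences scaled by the residual, as in Steffensen's method \cite{or}; steering by half-spaces \cite{bl}; and switching through finitely many candidate models \cite{fb}.

Section \ref{sec2} formulates the problem. Section \ref{sec3} introduces the directional SET and proves that it is necessary and sufficient. Section \ref{sec4} treats nonzero relative degrees and conventional laws. Examples and conclusions follow in Sections \ref{sec5} and \ref{sec6}.

{\it Notations:} $\|\cdot\|$ is the Euclidean or spectral norm, and $M^{\dagger}$ is the pseudoinverse of $M$. Sequences vanish at negative indices, and $\Delta z_l\triangleq z_l-z_{l-1}$. For a bounded sequence, $\osc(z)\triangleq\lim_{j\to\infty}\sup_{l,l'\geq j}\|z_l-z_{l'}\|$, which is zero exactly when $z_l$ converges.

\section{Problem Formulation}\label{sec2}

For time steps $k\in\Z_N\triangleq\{0,\dots,N\}$ and iterations $l\in\Z_+\triangleq\{0,1,\dots\}$, consider
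\begin{equation}\label{sys}
\left\{\aligned
x_l(k+1)&=A_l(k)x_l(k)+B_l(k)u_l(k)+w_l(k)\\
y_l(k)&=C_l(k)x_l(k)+D_l(k)u_l(k)+v_l(k)
\endaligned\right.
\end{equation}
with state $x_l(k)\in\R^n$, input $u_l(k)\in\R^m$, output $y_l(k)\in\R^p$ and disturbances $w_l(k)$, $v_l(k)$. For a reference $r_l(k)$, the tracking error is $e_l(k)=r_l(k)-y_l(k)$. Let $\Theta_l$ list all matrices, disturbances and references of iteration $l$, together with $x_l(0)$. Its norm is the largest norm of its entries. We make two assumptions.
\begin{enumerate}
\item[(A1)] {\it Bounded Data}: $\sup_l\|\Theta_l\|\leq\beta$ for some unknown $\beta<\infty$.
\item[(A2)] {\it Uncertain Coupling}: $\|D_l(k)-D(k)\|\leq\overline{\beta}_D$ for all $l$ and $k$, where $D(k)$ is an unknown member of a known nonempty compact set $\cD(k)\subset\R^{p\times m}$.
\end{enumerate}

A {\it learning law} is any deterministic rule that fixes $u_0(\cdot)$ and computes $u_{l+1}(\cdot)$ from the inputs, outputs and references of iterations $0,\dots,l$.

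{\it Tracking objective:} Find one law with the following properties for all systems satisfying (A1) and (A2), where $c>0$ and $\lambda\in(0,1)$ depend on the system only through $\beta$.
\begin{enumerate}
\item[(O1)] {\it Boundedness}: $x_l(k)$, $u_l(k)$ and $y_l(k)$ are bounded in $l$.
\item[(O2)] {\it Contraction Estimate}: for all $l$ and $k$,
\[
\|e_l(k)\|+\|\Delta u_{l+1}(k)\|\leq c\lambda^l+c\sum_{j=1}^{l}\lambda^{l-j}\|\Delta\Theta_j\|.
\]
\item[(O3)] {\it Input Convergence}: $\osc(u(k))\leq c\osc(\Theta)$ for all $k$.
\end{enumerate}

\begin{rem}
These are the properties of the law $u_{l+1}(k)=u_l(k)+\Xi(k)e_l(k)$ of \cite{mz} when $\sup_{l,k}\|I-D_l(k)\Xi(k)\|<1$. Indeed, at each time step $u_l=u_0+\Xi z_l$, where $z_l$ obeys a linear recursion with the contractive matrices $I-D_l\Xi$, and $e_l=\Delta z_{l+1}$. By (O2), the steady error is at most proportional to the variation of the data, and the effect of a past upset on the error and the update fades exponentially.
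\end{rem}

\section{SET-Based Convergence Analysis of ILC}\label{sec3}

\subsection{A Directional SET Approach}

We first study a single time step with a repetitive coupling matrix,
\begin{equation}\label{stat}
e_l=d_l-Du_l,\quad D\in\cD,
\end{equation}
where $\cD\subset\R^{p\times m}$ is nonempty and compact, $d_l$ is unknown, and a law computes $u_{l+1}$ from $e_0,\dots,e_l$. Denote the union of the row spaces by
\[
\cR\triangleq\{D^{\tp}z:\ D\in\cD,\ z\in\R^p\}.
\]
Let $L\geq1$ bound $\|D\|$ on $\cD$, and let $\sigma$ be the minimum of $\|D^{\tp}z\|$ over $D\in\cD$ and $\|z\|=1$. If all members of $\cD$ have full-row rank, then $\sigma>0$, $\cR$ is closed, and every $u$ lies within $\|Du\|/\sigma$ of $\ker D$.

\begin{defi}
The set $\cD$ admits
\begin{enumerate}
\item a {\it common SET} if some $\Xi\in\R^{m\times p}$ makes $D\Xi$ nonsingular for every $D\in\cD$;
\item a {\it directional SET} if all its members have full-row rank and, for every $D_{\circ}\in\cD$ and every nonzero $\xi\in\ker D_{\circ}$,
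\begin{equation}\label{dset}
\xi+D_{\circ}^{\tp}z\notin\cR\quad\text{for some } z\in\R^p.
\end{equation}
\end{enumerate}
\end{defi}

A common SET lets the same $m-p$ input channels be frozen for all plants, as in \cite{mz}. To interpret (\ref{dset}), put $a=\xi+D_{\circ}^{\tp}z$. On $\ker D_{\circ}$, the channel $a^{\tp}u$ measures the drift $\xi^{\tp}u$. The relation $a\notin\cR$ says that appending the row $a^{\tp}$ to any $D\in\cD$ preserves full-row rank. Thus each direction of drift is measured by a channel that can be assigned freely for all plants, although these channels need not be assignable together.

\begin{lem}\label{lem1}
\begin{enumerate}
\item A common SET implies a directional SET. The converse holds if $m\leq p+1$.
\item Let $m>p$ and let $\cD$ admit a directional SET. There is a compact set $\cA\subset\R^m\setminus\cR$ such that, for every $D\in\cD$ and unit vector $\xi\in\ker D$, some $a\in\cA$ satisfies $a-\xi\perp\ker D$. Further, there is $\kappa\geq1$ such that, for all $D\in\cD$, $a\in\cA$ and $e\in\R^p$, the vector
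\[
s=S(D,a,e)\triangleq\begin{bmatrix}D\\a^{\tp}\end{bmatrix}^{\dagger}\begin{bmatrix}e\\ \|e\|\end{bmatrix}
\]
satisfies
\begin{equation}\label{step}
Ds=e,\qquad\|s\|\leq\kappa\|e\|=\kappa a^{\tp}s.
\end{equation}
\end{enumerate}
\end{lem}

\begin{IEEEproof}
{\it 1):} Given $\Xi$, choose $z$ so that $a=\xi+D_{\circ}^{\tp}z$ satisfies $\Xi^{\tp}a=0$. We have $a\neq0$ because $\xi\perp D_{\circ}^{\tp}z$. If $a=D^{\tp}z'$ with $D\in\cD$, then $(D\Xi)^{\tp}z'=0$ would give $a=0$. Hence $a\notin\cR$. For the converse, take $\Xi=I$ if $m=p$. If $m=p+1$, take any $a\notin\cR$ and let the columns of $\Xi$ be a basis of $a^{\perp}$.

{\it 2):} The pairs $(D,\xi)$ in question form a compact set. For each pair, choose $z$ by (\ref{dset}) and a closed ball around $\xi+D^{\tp}z$ that misses $\cR$. This ball contains $\xi'+D'^{\tp}z$ for all nearby pairs $(D',\xi')$. So a finite union of such balls serves as $\cA$. The stacked matrices then form a compact set of full-row rank matrices, and their pseudoinverses are bounded right inverses.
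\end{IEEEproof}

\subsection{Unavoidable Condition Contradiction}

For (\ref{stat}), the objective (O2) reads as follows. For every $\beta$ there are $c>0$ and $\lambda\in(0,1)$ such that
\begin{equation}\label{est}
\|e_l\|+\|\Delta u_{l+1}\|\leq c\lambda^l+c\sum_{j=1}^l\lambda^{l-j}\|\Delta d_j\|,\quad\forall l\in\Z_+
\end{equation}
whenever $D\in\cD$ and $\sup_l\|d_l\|\leq\beta$.

A {\it run} of a law is a sequence $(e_l,u_l)$ in which the errors are arbitrary and the inputs are produced from them by the law. The key observation is that every run is a response of (\ref{stat}) for {\it every} $D\in\cD$, namely to $d_l=e_l+Du_l$. We can therefore steer a run by using one plant and afterwards attribute it to another. A run is {\it settled at} $\bar u$ if $e_l\to0$ and $u_l\to\bar u$. Its {\it size} is $\sup_l(\|e_l\|+\|u_l\|)$.

\begin{lem}\label{lem2}
Let a law satisfy (\ref{est}). For every $M$ there is $K\geq1$ with the following property. Take a run of size at most $M$ settled at $\bar u$, and let $D\in\cD$, $\eta\in(0,1]$ and $f\in\R^p$ with $\|f\|\leq\eta$. For all large $T$, the run can be altered after iteration $T$ into a run $(e'_l,u'_l)$ settled at some $\bar u'$, with
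\[
D(\bar u'-\bar u)=f,\qquad\|e'_l\|+\|u'_l-\bar u\|\leq K\eta,\quad\forall l>T.
\]
\end{lem}

\begin{IEEEproof}
Apply the law to the plant $D$ with $d_l=e_l+Du_l$ for $l\leq T$ and $d_l=D\bar u+f$ for $l>T$. This reproduces the given run up to $T$. Take $c$ and $\lambda$ for $\beta=LM+1$, and write the right side of (\ref{est}) as $cJ_l$. Since $e_l+Du_l\to D\bar u$, we have $J_T\to0$ and $J_{T+1}\leq\eta+o(1)$ as $T\to\infty$. Also $J_{l+1}=\lambda J_l$ for $l>T$. Hence, for large $T$, we have $\|u_T-\bar u\|\leq\eta$ and
\[
\sum_{l\geq T}\left(\|e'_l\|+\|\Delta u'_{l+1}\|\right)\leq\frac{2c\eta}{1-\lambda}.
\]
The new run is therefore settled, and $e'_l\to0$ gives $D\bar u'=D\bar u+f$. Take $K=1+2c/(1-\lambda)$.
\end{IEEEproof}

\begin{thm}\label{thm1}
Let a learning law satisfy (\ref{est}), and suppose that $\cD$ admits no directional SET. Then there is $D_{\circ}\in\cD$ such that, for every $\bar d\in\R^p$ and $\varepsilon>0$, some sequence with
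\[
\sup_l\|d_l-\bar d\|\leq\varepsilon,\qquad\lim_{l\to\infty}d_l=\bar d
\]
makes the input of the plant $e_l=d_l-D_{\circ}u_l$ unbounded.
\end{thm}

\begin{IEEEproof}
By (\ref{est}), $e_l\to0$ for every constant $d_l$, so all members of $\cD$ have full-row rank. Hence there are $D_{\circ}\in\cD$ and a unit vector $\xi\in\ker D_{\circ}$ with
\begin{equation}\label{fail}
\xi+D_{\circ}^{\tp}z\in\cR,\quad\forall z\in\R^p.
\end{equation}
Call a run {\it centered} if it is settled at a point $\bar u$ with $D_{\circ}\bar u=\bar d$.

{\it Step 1: Enlarging a centered run.} Take a centered run of size at most $R$, settled at $\bar u^0$, and let $\varepsilon'\in(0,1]$. Let $K$ be given by Lemma \ref{lem2} for $M=R+2$, and set
\[
\gamma=\frac{\varepsilon'}{2LK},\quad\mu=\frac{2R+2}{\gamma^2},\quad\eta=\min\left\{\gamma,\frac{1}{2\mu L^3K^2}\right\},
\]
\[
\psi(u)=\xi^{\tp}u-\mu\|D_{\circ}u-\bar d\|^2.
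\]
Suppose that the current run has size at most $R+2$ and is settled at $\bar u$ with $\|\bar u\|<R+1$. The gradient of $\psi$ at $\bar u$ is
\[
a=\xi-2\mu D_{\circ}^{\tp}(D_{\circ}\bar u-\bar d).
\]
By (\ref{fail}), $a=D^{\tp}z$ for some $D\in\cD$ and $z\in\R^p$. Since $\|a\|\geq1$, we have $\|z\|\geq1/L$. Apply Lemma \ref{lem2} with this $D$ and $f=\eta z/\|z\|$. Then
\[
\aligned
\psi(\bar u')-\psi(\bar u)&=z^{\tp}D(\bar u'-\bar u)-\mu\|D_{\circ}(\bar u'-\bar u)\|^2\\
&\geq\eta/L-\mu L^2K^2\eta^2\geq\eta/(2L).
\endaligned
\]
The new run still has size at most $R+2$, since $K\eta\leq1$. As $\psi\leq R+2$ at all these limit points, finitely many repetitions lead to $\|\bar u\|\geq R+1$.

Every limit point obtained satisfies $\psi(\bar u)\geq\psi(\bar u^0)$, that is,
\[
\mu\|D_{\circ}\bar u-\bar d\|^2\leq\xi^{\tp}(\bar u-\bar u^0)\leq2R+2.
\]
Thus $\|D_{\circ}\bar u-\bar d\|\leq\gamma$. Finally, wait until an input of norm greater than $R$ has occurred. Then apply Lemma \ref{lem2} with $D=D_{\circ}$, $f=\bar d-D_{\circ}\bar u$, and $\gamma$ in place of $\eta$.

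The result is a centered run containing an input of norm greater than $R$. The alterations can begin as late as we wish, and every altered term satisfies
\begin{equation}\label{small}
\|e_l+D_{\circ}u_l-\bar d\|\leq LK\gamma+\gamma\leq\varepsilon'.
\end{equation}

{\it Step 2: Passing to the limit.} The response of $D_{\circ}$ to $d_l\equiv\bar d$ is centered by (\ref{est}). Starting from it, apply Step 1 for $i=1,2,\dots$, with $R\geq i$ and $\varepsilon'=2^{-i}\min\{\varepsilon,1\}$. Let the $i$th application begin after iteration $i$ and after the large inputs already obtained. Each term changes finitely often, so there is a limiting run, and its input is unbounded.

This run is the response of $D_{\circ}$ to $d_l=e_l+D_{\circ}u_l$. By (\ref{small}), $\|d_l-\bar d\|\leq\varepsilon$. The $i$th run is centered and later alterations obey (\ref{small}), so $\limsup_l\|d_l-\bar d\|\leq2^{-i}$ for every $i$.
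\end{IEEEproof}

\subsection{Design of a Learning Law}

By (\ref{step}), an error can be corrected while any one channel $a^{\tp}u$, $a\in\cA$, increases in proportion to the length of the step. The next lemma shows that choosing this channel suitably is enough to prevent drift. The points $b_t$ will be the inputs around which the law operates.

\begin{lem}\label{lem3}
In the setting of Lemma \ref{lem1}, part 2), there are a constant $c_1$ and a rule that selects $a_t\in\cA$ from $b_0=0,b_1,\dots,b_t$, with the following property. Suppose that the steps $s_t=b_{t+1}-b_t$ satisfy $\|s_t\|\leq\kappa a_t^{\tp}s_t$. Then, for every $D\in\cD$ with $M\triangleq\sup_t(\|Db_t\|+\|s_t\|)<\infty$,
\begin{equation}\label{sup}
\aligned
\sup_t\|b_t\|&\leq c_1(1+M)\\
\osc(b)&\leq c_1\Big(\osc(Db)+\limsup_{t\to\infty}\|s_t\|\Big).
\endaligned
\end{equation}
\end{lem}

\begin{IEEEproof}
Set
\[
\alpha=\max_{a\in\cA}\|a\|,\quad\theta=\frac1{4\kappa},\quad\delta=\min\left\{\theta,\frac{\sigma\theta^2}{3\alpha+4}\right\}.
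\]
Choose $D^{(1)},\dots,D^{(J)}\in\cD$ such that every member of $\cD$ is within $\delta$ of one of them. Put $\Lambda=3\cdot2^J$.

{\it Step 1: Stages.} A {\it stage} with anchor $\bar b$ and index $i$ starts at a point $b$ with $\rho=\|\bar b-b\|>0$. Let $\xi$ be the normalized orthogonal projection of $\bar b-b$ onto $\ker D^{(i)}$, or any unit vector of this kernel if the projection is zero. Choose $a\in\cA$ with $a-\xi\perp\ker D^{(i)}$. The stage keeps $a_t=a$ until it first reaches a point $b'$ with $\|b'-b\|\geq\theta\rho$. It {\it succeeds} if $\|\bar b-b'\|\leq(1-\theta^2)\rho$, and {\it fails} otherwise.

During a stage, the path from $b$ to $b_t$ has length at most $\kappa a^{\tp}(b_t-b)$. In particular, $b_t$ converges if a stage lasts forever.

We claim that a completed stage succeeds if $\|D-D^{(i)}\|\leq\delta$ and if $D(b-\bar b)$, $D(b'-\bar b)$ and the last step all have norm at most $\delta\rho$. Put $g=(\bar b-b)/\rho$ and $W=(b'-b)/\rho$. Then
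\[
\theta\leq\|W\|\leq2\theta,\quad\|D^{(i)}g\|\leq2\delta,\quad\|D^{(i)}W\|\leq3\delta.
\]
So $g$ and $W$ lie within $2\delta/\sigma$ and $3\delta/\sigma$ of $\ker D^{(i)}$, respectively, and $\|g-\xi\|\leq4\delta/\sigma$. The bound on the path length gives $a^{\tp}W\geq\theta/\kappa=4\theta^2$. Since $\|a-\xi\|\leq\alpha$,
\[
\aligned
g^{\tp}W&=a^{\tp}W-(a-\xi)^{\tp}W+(g-\xi)^{\tp}W\\
&\geq4\theta^2-(3\alpha+4)\delta/\sigma\geq3\theta^2.
\endaligned
\]
Hence $\|g-W\|^2\leq1-6\theta^2+4\theta^2\leq(1-\theta^2)^2$, as claimed.

{\it Step 2: The rule.} We define a recursive procedure $\Hold(\tau)$ with scale $\tau>0$. A call made at time $t$ takes $\bar b=b_t$ as its anchor. If $\tau<1/(t+1)$, the call is {\it trivial}: it makes one step with a fixed $a\in\cA$ and stops. Otherwise it repeats the following round.
\begin{enumerate}
\item[i)] Call $\Hold(\tau/\Lambda)$ and wait until it stops.
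\item[ii)] Set $i=1$. While the current point is farther than $\tau$ from $\bar b$, run a stage with anchor $\bar b$ and index $i$. After a failure, increase $i$ by one, and stop the call if $i>J$.
\end{enumerate}
In addition, any step longer than $\delta\tau$, including one made by a subcall, stops the call and its subcalls at once.

The rule begins with $\Hold(1)$. When an outermost call $\Hold(\tau)$ stops at a point $b$, the rule calls $\Hold(2\tau+\|b\|)$. Trivial calls keep the nesting finite at each time, so $a_t$ is well defined.

{\it Step 3: Two facts about a call of scale $\tau$.}
\begin{enumerate}
\item[(F1)] Each of its steps starts within $\Lambda\tau$ of its anchor.
\item[(F2)] If it is nontrivial and stops, then for every $D\in\cD$ it either makes a step longer than $\delta\tau$ or reaches a point $b$ with $\|D(b-\bar b)\|>\delta\tau$.
\end{enumerate}
We prove (F1) for the steps up to any fixed time, by induction from the innermost calls. It is clear for trivial calls. A round starts within $\tau$ of $\bar b$, so the steps of its subcall start within $2\tau$ of $\bar b$. If the call continues, part ii) starts within $3\tau$. A stage starting at distance $\rho>\tau$ stays within $(1+\theta+\delta)\rho\leq2\rho$ as long as the call continues. Successes reduce the distance, and at most $J-1$ failures precede any stage in its round. Hence $2\rho\leq3\cdot2^J\tau$, which proves (F1).

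For (F2), suppose that no step is longer than $\delta\tau$. Then all $J$ indices failed in the last round, each with $\rho>\tau$. Apply the claim of Step 1 to an index with $\|D-D^{(i)}\|\leq\delta$.

{\it Step 4: Boundedness.} An outermost call has $\|\bar b\|\leq\tau$. By (F1), its points have norm at most $(1+\Lambda)\tau+M$. If it stops, then $\tau\leq2M/\delta$ by (F2), so the next scale is at most $2(3+\Lambda)M/\delta+M$. This proves the first bound in (\ref{sup}). The outermost scales at least double, so some outermost call never stops.

{\it Step 5: Oscillation.} We may assume that no stage lasts forever. Fix
\[
\tau_*>\Big(\osc(Db)+\limsup_{t\to\infty}\|s_t\|\Big)/\delta.
\]
By (F2), every sufficiently late call of scale at least $\tau_*$ never stops. Consider a call of scale $\tau\geq\Lambda\tau_*$ that never stops. Its part ii) always ends, because there are fewer than $J$ failures and each success reduces the distance by a fixed factor. It therefore keeps making subcalls until one of them never stops.

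Descending from the last outermost call, we find a call of scale less than $\Lambda\tau_*$ that never stops. By (F1), $\osc(b)\leq2\Lambda^2\tau_*$. This proves the second bound.
\end{IEEEproof}

We now give the law for (\ref{stat}). It works in cycles of $m+1$ iterations. Cycle $t$ starts at $l_t=t(m+1)$ and applies
\begin{equation}\label{probe}
u_{l_t}=b_t,\qquad u_{l_t+i}=b_t+h_t\mathbf{1}_i,\quad i=1,\dots,m,
\end{equation}
where $b_0=0$, $h_t=\|e_{l_t}\|$ and $\mathbf{1}_i$ is the $i$th coordinate vector. If $h_t=0$, set $b_{t+1}=b_t$. Otherwise let $Y_t$ have the columns $(e_{l_t}-e_{l_t+i})/h_t$, let $\widehat D_t$ be a member of $\cD$ nearest to $Y_t$, and set
\begin{equation}\label{upd}
b_{t+1}=b_t+s_t,\qquad s_t=S(\widehat D_t,a_t,e_{l_t}),
\end{equation}
with $a_t$ from Lemma \ref{lem3}. If $m=p$, take $s_t=\widehat D_t^{-1}e_{l_t}$ and $\kappa=\max\{1,1/\sigma\}$ instead. In that case (\ref{sup}) holds directly, with $c_1=1/\sigma$.

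\begin{thm}\label{thm2}
Let $\cD$ admit a directional SET. Under the law (\ref{probe}) and (\ref{upd}), there is $c_0$ such that, for all $D\in\cD$ and all sequences $d_l$,
\begin{align}
\|e_l\|+\|\Delta u_{l+1}\|&\leq c_0\sum_{j=l-2m}^{l}\|\Delta d_j\|\label{ta}\\
\|u_l\|&\leq c_0\Big(1+\max_{j<l}\|d_j\|\Big).\label{tb}
\end{align}
If $d_l$ is bounded, then also
\begin{equation}\label{tc}
\osc(u)\leq c_0\osc(d).
\end{equation}
\end{thm}

\begin{IEEEproof}
Let $\nu_t=\sum_{j=l_t-m}^{l_t}\|\Delta d_j\|$. If $h_t>0$, every column of $Y_t-D$ has norm at most $\nu_{t+1}/h_t$. Hence $\|\widehat D_t-D\|\leq2\sqrt m\,\nu_{t+1}/h_t$. Since $\widehat D_ts_t=e_{l_t}$,
\[
e_{l_{t+1}}=(\widehat D_t-D)s_t+d_{l_{t+1}}-d_{l_t}.
\]
With $\|s_t\|\leq\kappa h_t$, this gives $h_{t+1}\leq(1+2\kappa\sqrt m)\nu_{t+1}$. The same bound is clear if $h_t=0$, and $h_0=\nu_0$. For $l$ in cycle $t$,
\[
\|e_l\|\leq(1+L)h_t+\|d_l-d_{l_t}\|,\quad\|\Delta u_{l+1}\|\leq(1+\kappa)h_t.
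\]
This proves (\ref{ta}).

For bounded $d_l$, it follows that $\sup_th_t$ and $\limsup_th_t$ are at most fixed multiples of $\sup_l\|d_l\|$ and $\osc(d)$, respectively. In cycle $t$ we have
\[
\|Db_t-d_{l_t}\|=h_t,\quad\|s_t\|\leq\kappa h_t,\quad\|u_l-b_t\|\leq h_t.
\]
The steps satisfy the hypothesis of Lemma \ref{lem3} by (\ref{step}), however inaccurate $\widehat D_t$ may be. Thus, after enlarging $c_0$, (\ref{sup}) yields (\ref{tc}) and $\|u_l\|\leq c_0(1+\sup_j\|d_j\|)$. Finally, $u_l$ does not change if $d_j$ is replaced by zero for $j\geq l$, which gives (\ref{tb}).
\end{IEEEproof}

\begin{rem}
With $s_t=\widehat D_t^{\dagger}e_{l_t}$, the same proof gives (\ref{ta}) under full-row rank alone. A bounded input alone is obtained with $u_l\equiv0$. The directional SET is thus the condition for having both properties at once.
\end{rem}

\subsection{Robust ILC Convergence}

We return to the system (\ref{sys}) and state the main result.

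\begin{thm}\label{thm3}
For the system (\ref{sys}) under (A1) and (A2), the following statements are equivalent.
\begin{enumerate}
\item Every $\cD(k)$, $k\in\Z_N$, admits a directional SET.
\item There are $\overline{\beta}_D>0$ and a learning law, both depending only on the sets $\cD(k)$, for which (O1)--(O3) hold.
\item For $\overline{\beta}_D=0$, some learning law satisfies (O2) and keeps the input bounded whenever $\Theta_l$ converges.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
{\it 1) $\Rightarrow$ 2):} At each time step $k$, apply the law of Theorem \ref{thm2} for $\cD(k)$ to the errors $e_l(k)$. Take $c_0$ valid for all $k$, and set $\overline{\beta}_D=1/(4c_0(2m+1))$.

Below, constants depend on the system only through $\beta$. Call a nonnegative sequence {\it dominated} if it obeys a bound of the form on the right side of (O2). This property is preserved by sums, delays and convolution with a decaying geometric sequence, after enlarging $c$ and $\lambda<1$. Call a sequence $z_l$ {\it regular} if $\sup_l\|z_l\|\leq c$, $\osc(z)\leq c\osc(\Theta)$, and $\|\Delta z_l\|$ is dominated. The entries of $\Theta_l$ are regular, and so are sums and products of regular sequences.

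We use induction on $k$. Suppose that $x_l(k)$ is regular, as it is for $k=0$, and omit the argument $k$. Then $\tilde d_l=r_l-C_lx_l-v_l$ is regular and
\begin{equation}\label{one}
e_l=\tilde d_l-D_lu_l=d_l-Du_l,\quad d_l=\tilde d_l-(D_l-D)u_l.
\end{equation}
Since $c_0\overline{\beta}_D\leq1/2$, (\ref{tb}) and induction on $l$ give
\[
\|u_l\|\leq\beta_u\triangleq2c_0\Big(1+\sup_j\|\tilde d_j\|\Big).
\]
Next, $\osc(d)\leq\osc(\tilde d)+\beta_u\osc(\Theta)+\overline{\beta}_D\osc(u)$. So (\ref{tc}) gives
\[
\osc(u)\leq2c_0\big(\osc(\tilde d)+\beta_u\osc(\Theta)\big).
\]
The sequence $g_j=\|\Delta\tilde d_j\|+\beta_u\|\Delta D_j\|$ is dominated, and $\|\Delta d_j\|\leq g_j+\overline{\beta}_D\|\Delta u_j\|$. For $f_l=\|e_l\|+\|\Delta u_{l+1}\|$, (\ref{ta}) becomes
\[
f_l\leq c_0\sum_{j=l-2m}^l\big(g_j+\overline{\beta}_Df_{j-1}\big).
\]
Put $P_l=\sum_{j=0}^l2^{-(l-j)/(2m+1)}g_j$, which is dominated. We have $\sum_{j=l-2m}^lg_j\leq2P_l$, and $P_{j-1}\leq2P_l$ for $l-2m\leq j\leq l$. If $f_j\leq4c_0P_j$ for all $j<l$, then
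\[
f_l\leq2c_0P_l+8c_0^2\overline{\beta}_D(2m+1)P_l=4c_0P_l.
\]
Hence $f_l$ is dominated and $u_l(k)$ is regular. By (\ref{sys}), $y_l(k)$ and $x_l(k+1)$ are regular. This completes the induction and proves (O1)--(O3).

{\it 2) $\Rightarrow$ 3):} This is immediate.

{\it 3) $\Rightarrow$ 1):} Fix $k_0\in\Z_N$ and, for each $k\neq k_0$, a matrix $D(k)\in\cD(k)$. Let $D(k_0)$ range over $\cD(k_0)$, put $v_l(k_0)=-d_l$, and set all other data to zero. The outputs at $k\neq k_0$ are fixed functions of the inputs. The law therefore induces a law for (\ref{stat}) with $\cD=\cD(k_0)$. The induced law satisfies (\ref{est}) and has a bounded input for every convergent $d_l$. By Theorem \ref{thm1}, $\cD(k_0)$ admits a directional SET.
\end{IEEEproof}

\begin{rem}
For $k_0=0$, the last argument works with any known repetitive values of the other data. Thus, if $\cD(0)$ admits no directional SET, exact knowledge of the state dynamics does not help. The impossibility does rely on (O2) being required for every $\beta$. It makes no claim about purely asymptotic objectives, or about laws designed for a known bound on the data.
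\end{rem}

\section{Extensions to ILC Systems with Nonzero Relative Degrees}\label{sec4}

\subsection{SET-Based Convergence Analysis}

The same condition decides the problem for any relative degree and any compact family of models. Let $\mathcal{S}$ be a known nonempty compact set of nominal models $(A(k),B(k),C(k),D(k))_{k\in\Z_N}$. Suppose that in all of them the outputs before time $q$ do not depend on the input, where $0\leq q\leq N$. Tracking is then required only for $k\geq q$. Let $\mathcal{G}$ be the compact set of matrices through which these models map the stacked input $(u(0),\dots,u(N))$ to the stacked output $(y(q),\dots,y(N))$. We replace (A2) by the following assumption.
\begin{enumerate}
\item[(A3)] {\it Uncertain Model}: The matrices of (\ref{sys}) stay within $\overline{\beta}$ of those of one unknown member of $\mathcal{S}$.
\end{enumerate}

\begin{thm}\label{thm4}
Consider (\ref{sys}) under (A1) and (A3), with the error terms for $k<q$ omitted from (O2). If $\mathcal{G}$ admits a directional SET, then (O1)--(O3) can be achieved for some $\overline{\beta}>0$. Otherwise no learning law achieves both (O1) and (O2), even for $\overline{\beta}=0$.
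\end{thm}

\begin{IEEEproof}
The stacked error and input satisfy $E_l=\tilde d_l-G_lU_l$. Here $\tilde d_l$ and $G_l$ are polynomials in the entries of $\Theta_l$, and hence regular. By compactness of $\mathcal{S}$, a small $\overline{\beta}$ keeps $G_l$ as close as we wish to the nominal $G\in\mathcal{G}$. Apply the law of Theorem \ref{thm2} for $\mathcal{G}$. The argument following (\ref{one}) shows that $U_l$ is regular and $\|E_l\|+\|\Delta U_{l+1}\|$ is dominated. The states and outputs are then bounded by (\ref{sys}).

Conversely, let $x_l(0)$, $w_l(k)$ and $r_l(k)$ be zero, and let $v_l(k)=0$ for $k<q$. The outputs before time $q$ vanish. The problem is then exactly (\ref{stat}) with $\cD=\mathcal{G}$, where $-d_l$ stacks the remaining $v_l(k)$. Theorem \ref{thm1} applies.
\end{IEEEproof}

\subsection{Discussions on Conventional ILC}

The law of Theorem \ref{thm2} remembers anchors from the distant past. Conventional laws of P-type or PID-type, and their nonlinear variants, instead have the form
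\begin{equation}\label{conv}
u_{l+1}=u_l+\phi(e_l,e_{l-1},\dots,e_{l-H})
\end{equation}
for some $H\geq0$, where $\phi(0)=0$ and $\phi$ is continuous at zero. We consider them for (\ref{stat}), which may describe one time step or the stacked system. For such laws the structure found in \cite{mz} is forced, even when no convergence rate is required.

\begin{thm}\label{thm5}
Suppose that, for every $D\in\cD$, the law (\ref{conv}) gives a bounded input whenever $d_l$ is bounded, and gives $e_l\to0$ whenever $d_l$ is constant. Then $\cD$ admits a common SET. Further, there are $F\in\R^{(m-p)\times m}$ and a function $\chi$ with $\chi(0)=0$ such that $[D^{\tp}~F^{\tp}]$ is nonsingular for all $D\in\cD$, and every run satisfies
\[
F(u_l-u_0)=\chi(e_{l-1},\dots,e_{l-H}),\quad\forall l\in\Z_+.
\]
\end{thm}

\begin{IEEEproof}
A {\it word} is a finite sequence of errors followed by $H$ zeros. Its {\it displacement} is the total change of the input that it causes under (\ref{conv}), starting from zero past errors. Displacements add when words are concatenated. Let $V$ be the set of finite nonnegative combinations of displacements, and fix $D\in\cD$.

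First, $V\cap\ker D=\{0\}$. Otherwise, let $\xi=\sum_i\alpha_is_i\neq0$ lie in $\ker D$, with $\alpha_i>0$ and displacements $s_i$. Concatenate the corresponding words in batches, so that the $i$th word has been used $\lfloor j\alpha_i\rfloor$ times after $j$ batches. The errors are bounded, and during batch $j$ the input stays within a fixed distance of $j\xi$. So $d_l=e_l+Du_l$ is bounded while $u_l$ is not, a contradiction.

Second, $DV=\R^p$. In any run, appending $H$ zeros to $e_0,\dots,e_{l-1}$ shows that
\begin{equation}\label{pad}
u_l-u_0+\pi(e_{l-1},\dots,e_{l-H})\in V,
\end{equation}
where $\pi$ is the sum of the $H$ resulting updates. The function $\pi$ vanishes and is continuous at zero. For $d_l\equiv Du_0+f$, we have $e_l\to0$ and $D(u_l-u_0)\to f$. Since $f$ is arbitrary, the convex set $DV$ is dense in $\R^p$, and hence equals $\R^p$.

For $s\in V$, choose $s'\in V$ with $Ds'=-Ds$. Then $s+s'\in V\cap\ker D$, so $-s\in V$. Thus $V$ is a subspace that every $D\in\cD$ maps bijectively onto $\R^p$. Let the columns of $\Xi$ be a basis of $V$, choose $F$ with kernel $V$, and use (\ref{pad}) with $\chi=-F\pi$.
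\end{IEEEproof}

Thus $m-p$ channels return to their initial values whenever the last $H$ errors vanish. For $H=0$, they are never updated.

\section{Illustrative Examples}\label{sec5}

We give two analytic examples for (\ref{stat}) with $p=2$ and $m=4$. Both use the affine family
\[
D(\zeta)=\begin{bmatrix}1+\zeta_1&\zeta_2&\zeta_1&\zeta_2\\ \zeta_2&1-\zeta_1&-\zeta_2&\zeta_1\end{bmatrix},\quad\zeta=\zeta_1+\mathrm{i}\zeta_2.
\]
Identifying $\R^2$ with $\C$ and writing $z^*$ for the conjugate, we have
\begin{equation}\label{row}
D(\zeta)^{\tp}z=(z+\zeta z^*,\ \zeta z).
\end{equation}
Therefore
\[
\|D(\zeta)^{\tp}z\|^2\geq\big((1-|\zeta|)^2+|\zeta|^2\big)|z|^2\geq|z|^2/2,
\]
and all members of the family have full-row rank, with $\sigma\geq1/\sqrt2$.

{\it Example 1 (full-row rank is not enough):} Let $\cD=\{D(\zeta):|\zeta|\leq\gamma\}$. If $\gamma<1$, the gain $\Xi=[I~0]^{\tp}$ gives $\|I-D(\zeta)\Xi\|\leq\gamma$, and the law of \cite{mz} applies. We show that $\cR=\R^4$ if $\gamma\geq1$.

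Let $(a_1,a_2)\in\C^2$. If $a_2=0$, take $\zeta=0$ and $z=a_1$ in (\ref{row}). Otherwise scale so that $|a_2|=1$. It suffices to find a zero of
\[
\varphi(z)=z+a_2z^*/z-a_1
\]
with $|z|\geq1$, and to take $\zeta=a_2/z$. If there were none, $\varphi$ would have winding number one on the unit circle, as it has on large circles. On the unit circle, $\varphi(z)=z^{-2}(z^3-a_1z^2+a_2)$. So all three roots of the cubic would lie in the open unit disc. This is impossible, since their product has modulus one.

Hence no directional SET exists for $\gamma\geq1$. By Theorem \ref{thm1}, no learning law combines (\ref{est}) with a bounded input for all bounded $d_l$. The last two inputs keep every plant right invertible, but no law can use them to extend the range $\gamma<1$.

{\it Example 2 (a common SET is not needed):} Let $\cD$ be the polytope given by the square $|\zeta_1|+|\zeta_2|\leq1$.

Suppose that $\Xi$ gives a common SET. Its upper $2\times2$ block is $D(0)\Xi$, so we may normalize this block to $I$. Then $\Xi^{\tp}(a_1,a_2)=a_1+\mu a_2+\nu a_2^*$ for some $\mu=\mu_1+\mathrm{i}\mu_2$ and $\nu\in\C$. By (\ref{row}),
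\[
\det(D(\zeta)\Xi)=|1+\mu\zeta|^2-|\zeta+\nu\zeta^*|^2,
\]
and this must be positive throughout the square. In particular, $1+\mu\zeta$ has no zero there, which gives $|\mu|^2\leq|\mu_1|+|\mu_2|$. The vertices $\pm1$ and $\pm\mathrm{i}$ give
\[
|1+\nu|^2<1+|\mu|^2-2|\mu_1|,\quad|1-\nu|^2<1+|\mu|^2-2|\mu_2|.
\]
Adding these yields $|\nu|^2<0$. So no common SET exists, and no law of the form (\ref{conv}) meets the requirements of Theorem \ref{thm5}.

Nevertheless, a directional SET exists. We claim that, for small $\varepsilon>0$, the curve $\{(\varepsilon\omega^3,\omega):|\omega|=1\}$ misses $\cR$. Otherwise there are $\varepsilon_j\downarrow0$, unit numbers $\omega_j$, points $\zeta_j$ of the square and $z_j\in\C$ with
\[
z_j+\zeta_jz_j^*=\varepsilon_j\omega_j^3,\qquad\zeta_jz_j=\omega_j.
\]
The $z_j$ are bounded because $\sigma>0$. Along a subsequence, the limits satisfy $z+\zeta z^*=0$ and $\zeta z=\omega$. Hence $|z|=|\zeta|=1$, $\zeta=-z^2$ and $\omega=-z^3$. The point $\zeta$ must be a vertex, so $z^8=1$ and $z^*\omega^3=-1$. On the other hand, $|z_j-\varepsilon_j\omega_j^3|\leq|z_j|$ gives $\mathrm{Re}(z_j^*\omega_j^3)>0$ for all $j$. This contradiction proves the claim.

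The curve is connected and symmetric about the origin, so it meets every three-dimensional subspace. In particular, it meets the span of $\xi$ and the rows of $D_{\circ}$, for any $D_{\circ}\in\cD$ and nonzero $\xi\in\ker D_{\circ}$. The intersection point is outside $\cR$, so its $\xi$-component is nonzero. Rescaling it gives (\ref{dset}), and Theorem \ref{thm2} applies.

All four input channels must be updated here. Indeed, suppose that a law satisfying (\ref{est}), with a bounded input for every bounded $d_l$, always kept $u_l-u_0$ in a fixed subspace of dimension at most three. By Theorem \ref{thm1}, the restriction of $\cD$ to this subspace would admit a directional SET. By Lemma \ref{lem1} it would admit a common SET, which we have excluded.

\section{Conclusions}\label{sec6}

The condition contradiction of nonsquare ILC has been studied over all deterministic learning laws, for compact sets of nominal linear plants and data with unknown bounds. A contraction estimate and bounded signals can be achieved together exactly when a directional SET exists. The input can then be made to converge whenever the uncertainties do. The condition is strictly stronger than full-row rank, and strictly weaker than the common SET that laws of the form (\ref{conv}) require.

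Our law establishes solvability and is not tuned for practice. Its constants can be very large, and the tolerated nonrepetitive perturbation $\overline{\beta}_D$ is correspondingly small. If $D_l(k)$ may move through all of $\cD(k)$ from one iteration to the next, a directional SET remains necessary, but we have not shown it to be sufficient.

\end{document}
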